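\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\dep}{\operatorname{dep}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{The Cost of Joint Decoding in Bounded Depth\\ for Bias-Based Fingerprinting Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Joint decoders for binary bias-based fingerprinting codes work with shorter codes than simple decoders, but inspect up to $n^c$ coalitions. We determine how much of this work is necessary when the decoder is a circuit of bounded depth, with unbounded AND and OR gates and with arbitrary scores of small tuples of users available as gates. Fix the coalition size $c$, a bias distribution, and a memoryless colluder-symmetric attack known to the decoder, and let the number of users $n$ grow. At every rate below the joint capacity, we give the optimal exponent of $n$ in the size of such a decoder by a single-letter formula. The lower bound needs no hardness assumption, and an explicit decoder matches it.

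For arcsine biases and every such attack obeying the marking assumption, we then show that tuples of up to $c/\operatorname{polylog}(c)$ colluders reveal asymptotically no more information per user than single colluders. In bounded depth, saving any fixed fraction of the simple decoder's code length therefore requires exponent $c^{1-o(1)}$. For Bernoulli group testing with a large fixed $c$, removing the factor $1.44$ between simple and joint decoding takes an exponent between $0.10c$ and $0.13c+1$ in this model.
\end{abstract}

\section{Introduction}

A fingerprinting code lets a distributor trace a forged copy of some content back to the users who produced it. A simple decoder scores each of the $n$ users separately, in essentially linear time. A joint decoder scores all candidate coalitions of size $c$. It can work with a shorter code, but it has about $n^c$ candidates to consider.

Laarhoven~\cite{laa14a} compared the two for several attacks and found constant-factor gaps in the code length, among them a factor $1.44$ for group testing. He asked what happens in between, for decoders that look at tuples of $1<t<c$ users. In~\cite[Section V.B]{laa14b} he asked for the trade-off between decoding complexity and code length. We determine this trade-off for decoders of bounded depth.

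\subsection{Model}

Logarithms are natural, $h$ is the binary entropy function, and $[c]=\{1,\dots,c\}$. We fix $c\ge2$ and $L>0$, take the code length $\ell=\lceil L\ln n\rceil$, and let $n\to\infty$. In statements about large $c$, the limit in $n$ is taken first.

\paragraph{Encoder}
Biases $P_1,\dots,P_\ell$ are drawn independently from a fixed distribution $F$ on $(0,1)$. In position $i$, each user independently receives a $1$ with probability $P_i$. We write $\cX$ for the code, and $Q$ for the law of one code word given the biases. The arcsine distribution $F^*$ has density $1/(\pi\sqrt{p(1-p)})$.

\paragraph{Collusion channel}
The coalition is a uniformly random set of $c$ users. In a position where it holds $z$ ones, it outputs a $1$ with probability $\theta_z$, independently of the other positions. The marking assumption says that $\theta_0=0$ and $\theta_c=1$. We need it only in Section~\ref{sec:tuple}.

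Let $X_1,\dots,X_c$, $Y$ and $P$ denote the colluders' symbols, the output and the bias in one position, and put $W=(Y,P)$. Bold letters denote the corresponding vectors of length $\ell$. Let
\[
I_s=I(X_1,\dots,X_s;Y\mid P).
\]
The simple and joint capacities for $F$ and $\bm\theta$ are $I_1$ and $I_c/c$. They correspond to $L=1/I_1$ and $L=c/I_c$.

\paragraph{Decoder}
The decoder knows $F$ and $\bm\theta$, and it sees $\cX$ and $\bm W$. Our lower bounds hold even if it only has to name one colluder, with a probability that does not tend to zero. Our decoders find the whole coalition with probability $1-o(1)$.

\subsection{Related work}

\paragraph{Capacities and decoders}
Bias-based codes are due to Tardos~\cite{tar03}. Their capacities were studied by Moulin~\cite{mou08}, Amiri and Tardos~\cite{at09} and Huang and Moulin~\cite{hm12}, and for specific attacks in~\cite{fp09,laa14a,laa14b}. Meerwald and Furon~\cite{mf12} built a practical joint decoder by pruning the set of suspects. Laarhoven~\cite{laa19} sped up decoding with nearest neighbor search. We know of no earlier lower bound on the work needed to beat the simple capacity.

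\paragraph{Group testing}
The all-$1$ attack with a constant bias is Bernoulli group testing, where simple decoding is known as separate decoding of items~\cite{sc18}. For that channel, with polynomially many defectives, Coja-Oghlan et al.~\cite{cghwz22} found the threshold at which low-degree polynomials solve an associated detection problem. This gives evidence for a computational gap. Spatially coupled designs avoid the gap~\cite{cghl20}, but they are not bias-based.

\paragraph{Bounded-depth circuits}
Our lower bound builds on Rossman's method for cliques~\cite{ros08}, which follows the set of planted elements on which each gate depends. For average-case subgraph isomorphism, Li, Razborov and Rossman~\cite{lrr17} determined the bounded-depth exponent up to a factor $2$ and an additive constant. Rosenthal~\cite{ros19} removed the factor $2$. These lower bounds count the partial solutions that a circuit must consider. To get an exact exponent we also charge for bringing two partial solutions together.

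\paragraph{Nearest neighbor search}
Our decoder combines lists with the bucketing codes of Dubiner~\cite{dub10}, in the product form of Becker et al.~\cite{bdgl16}. Lists of tuples are grown in a similar way in lattice sieving~\cite{hk17}. For two disjoint tuples, the three information terms in our formula are the coordinates of the region of tension~\cite{pp14}.

\subsection{Contributions}

\paragraph{The exact exponent}
For every $F$, $\bm\theta$ and $L$ we define a number $\kappa$ by a single-letter formula. Theorem~\ref{thm:main} says that bounded-depth decoders of size $n^{\kappa-\eps}$ fail. If the rate is below the joint capacity, then size $n^{\kappa+\eps}$ suffices. Table~\ref{tab} lists some consequences.

\begin{table}[t]
\centering
\caption{The exponent $\kappa$ of bounded-depth decoding. Here $K'$ is an absolute constant, $0<\delta\le1/2$ in the second row, and $0<\delta<1-\ln2$ in the third.}
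\label{tab}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}\hline
Attack & Biases & $L=\ell/\ln n$ & $\kappa$\\ \hline
Any & Any & $L\ge1/I_1$ & $1$\\
Any, with marking assumption & $F^*$ & $L\le(1-\delta)/I_1$ & at least $c(\delta/\ln c)^{K'}$\\
All-$1$ & $1-2^{-1/c}$ & $(1-\delta)c/\ln^22$ & $\Theta(1+\delta^2c)$\\
All-$1$, large $c$ & $1-2^{-1/c}$ & just above $c/\ln2$ & between $0.10c$ and $0.13c+1$\\
Parity & $1/2$ & $L>c/\ln2$ & $\lceil c/2\rceil$\\ \hline
\end{tabular}
\end{table}

\paragraph{Tuple capacities}
At a fixed bias, pairs can reveal much more than single users. Theorem~\ref{thm:tuple} shows that this effect vanishes for large $c$ once the bias is drawn from $F^*$ or optimized. For every attack obeying the marking assumption, the tuple capacity $I_t/t$ stays close to $I_1$ for all $t\le c/\operatorname{polylog}(c)$. In these two settings, the simple capacity is thus asymptotically the limit for all bounded-depth decoders of size $n^{c^{0.99}}$.

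\subsection{Outline}

Section~\ref{sec:model} defines the decoders and states the formula. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:upper} builds the matching decoder. Section~\ref{sec:tuple} treats tuple capacities and group testing. Section~\ref{sec:disc} discusses the limits of the results.

\section{Decoding complexity}\label{sec:model}

\subsection{Bounded-depth decoders}

A \emph{decoder of depth $d$} looks at $\bm W$ and at its own random coins and chooses a circuit of depth at most $d$. This choice is free of charge and may be any measurable one. The inputs of the circuit are the $n\ell$ bits of $\cX$, and its output is the name of a user in binary (or $c$ names, if it claims the whole coalition). There are two kinds of gates:
\begin{enumerate}
\item AND and OR gates with any number of inputs;
\item \emph{table gates}, which compute an arbitrary Boolean function of at most $(\ln n)^d$ inputs.
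\end{enumerate}
The \emph{size} of the decoder is the largest number of wires in any of its circuits, output wires included.

For fixed $t$, comparing any score of a $t$-tuple with a threshold takes one table gate. So the threshold decoders for single users, tuples and coalitions in~\cite{laa14a} belong to this class, with sizes about $n$, $n^t$ and $n^c$. A circuit with one accusation bit per user can name its first accused user with $n^{1+\eps}$ more wires and constant extra depth.

\subsection{The decoding exponent}

Put $\Delta(s)=s-LI_s$. Roughly $n^{\Delta(s)}$ innocent $s$-tuples look like $s$ colluders. For $S\subseteq[c]$, write $\Delta(S)=\Delta(|S|)$ and $X_S=(X_j)_{j\in S}$. With $h_0=H(X_1\mid P)$ we have
\begin{equation}\label{eq:delta}
\Delta(S)=|S|(1-Lh_0)+L\,H(X_S\mid W).
\end{equation}
Entropy is submodular, so $\Delta$ is concave. Also $\Delta(0)=0$ and $\Delta(s+1)\le\Delta(s)+1$.

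An \emph{$s$-merge} is a triple $(A,B,U)$. Here $A,B\subseteq[c]$ satisfy $|A|,|B|\le s<|A\cup B|$, and $U$ is a finite-valued random variable, jointly distributed with $(X_1,\dots,X_c,W)$ in any way. We always write $D=A\cap B$ and $E=A\cup B$. The \emph{cost} of the merge is the largest of
\begin{align*}
T_A&=\Delta(A)+L\,I(X_B;U\mid X_A,W),\\
T_B&=\Delta(B)+L\,I(X_A;U\mid X_B,W),\\
T_{AB}&=\Delta(E)+L\,I(X_A;X_B\mid X_D,U,W).
\end{align*}
One can think of $U$ as describing buckets. Then $T_A$ and $T_B$ pay for placing two lists of tuples in buckets, and $T_{AB}$ pays for the pairs that meet. Let $\kappa_s$ be the infimum of the costs of all $s$-merges, and let
\[
\kappa=\max\bigl(\{1\}\cup\{\kappa_s:\ 1\le s<c,\ \Delta(s)>0\}\bigr).
\]

\begin{theorem}\label{thm:main}
Fix $c$, $F$, $\bm\theta$, $L$ and $\eps>0$.
\begin{enumerate}
\item[(i)] For every fixed $d$, a decoder of depth $d$ and size at most $n^{\kappa-\eps}$ names a colluder with probability $o(1)$.
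\item[(ii)] If $L>c/I_c$, then some decoder of constant depth and size $O(n^{\kappa+\eps})$ outputs exactly the coalition with probability $1-o(1)$. It uses only AND, OR and NOT gates.
\end{enumerate}
\end{theorem}

The exponent is easy to estimate without optimizing over $U$.

\begin{corollary}\label{cor:est}
With $\Delta^*=\max_{0\le s\le c}\Delta(s)$,
\[
\frac{\Delta^*-1}{2}\ \le\ \max_{0\le s\le c/2}\min\{\Delta(s),\Delta(2s)\}\ \le\ \kappa\ \le\ \Delta^*+1 .
\]
\end{corollary}

\begin{proof}
By concavity $\Delta(s)\ge\Delta(2s)/2$, and the maximum of $\Delta$ over even arguments is at least $\max\{0,\Delta^*-1\}$. This gives the first inequality. An $s$-merge has $s<|E|\le2s$, so its cost is at least $\Delta(E)\ge\min\{\Delta(s),\Delta(2s)\}$. This gives the second. For the third, take $A=[s]$, $B=\{s+1\}$ and constant $U$. Then $T_{AB}=\Delta(s)+\Delta(1)$.
\end{proof}

The choice of $U$ can matter. Take $p=1/2$, $\theta_z=z\bmod2$ and $L>c/\ln2$, so that $\Delta(s)=s$ for $s<c$. Then $\kappa_s=s+1$ whenever $2s<c$. Splitting $[c]$ into two halves, with $U$ the parity of the first half, costs $\lceil c/2\rceil$. Hence $\kappa=\lceil c/2\rceil$, although $\Delta^*=c-1$.

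\section{Lower bounds}\label{sec:lower}

We prove Theorem~\ref{thm:main}(i). Some gate must be the first to depend on more than $s$ colluders, and we bound the entropy of its index from below.

\subsection{Critical sets}

Call a function on at most $n$ bits \emph{shallow} if it lists the values of polylogarithmically many gates in a circuit of constant depth and size $n^{O(1)}$, with gates as above. Our estimates are uniform once the constants in this definition are fixed.

A \emph{$q$-restriction} leaves each variable free with probability $q$, and otherwise gives it a uniformly random value. We use H\aa stad's switching lemma~\cite{has86,bea94} in the following form. After a $q$-restriction, a CNF or DNF of width $w$ has a decision tree of depth less than $k$, except with probability at most $(Cqw)^k$. Here $C$ is an absolute constant.

\begin{lemma}\label{lem:junta}
For all $\eps,M>0$ there is a constant $k_0$ such that, for large $n$, an $n^{-\eps}$-restriction of a shallow function depends on at most $k_0$ variables, except with probability $n^{-M}$.
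\end{lemma}

\begin{proof}
Let $d$ be the depth, and regard the final list as one more table gate. Apply $d+1$ successive $q$-restrictions with $q=n^{-\eps/(d+1)}$. Suppose that after $i$ of them, every gate of depth at most $i$ depends on at most a constant number $w$ of variables.

An AND or OR gate at the next level is then a CNF or DNF of width $w$. After the next restriction it depends on at most $2^k$ variables, except with probability $(Cqw)^k$. A table gate at the next level depends on $m=\operatorname{polylog}(n)$ variables, and $k$ of them stay free with probability at most $(mq)^k$. For a large constant $k$, a union bound over the gates completes the induction.
\end{proof}

A set $T$ of variables is \emph{critical} for $f$ at an input $z$ if, after the variables outside $T$ are fixed as in $z$, the function still depends on every variable in $T$.

\begin{lemma}\label{lem:crit}
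Fix $b\ge1$ and $\eps,M>0$. For a shallow $f$ and a uniformly random $z$, the number $N_z$ of critical sets of size $b$ exceeds $n^\eps$ with probability at most $n^{-M}$, for large $n$.
\end{lemma}

\begin{proof}
Take a $q$-restriction with $q^b=n^{-\eps/2}$, and take its fixed values from $z$. Let $\pi_z$ be the probability, given $z$, that the restricted function depends on more than $k_0$ variables. If this does not happen, at most $k_0^b$ critical sets are entirely free. Hence $q^bN_z\le k_0^b+N_z\pi_z$. So $N_z>n^\eps$ implies $\pi_z\ge q^b/2$. By Lemma~\ref{lem:junta} we can choose $k_0$ with $\E\pi_z\le n^{-M-\eps}$. Markov's inequality finishes the proof.
\end{proof}

\subsection{Planting the colluders}

Fix a decoder of depth $d$ and size at most $n^\omega$. List the colluders in random order, and let $V_j=(J_j,\bm X_j)$ be the name and code word of the $j$th. Let $\cX^\emptyset$ be a code of $n$ fresh words drawn from $Q$. For $T\subseteq[c]$, obtain $\cX^T$ by \emph{planting} $V_j$ for each $j\in T$, that is, by giving user $J_j$ the word $\bm X_j$. Then $\cX^{[c]}$ is a real instance. The \emph{background} $\cB$ consists of $\cX^\emptyset$, $\bm W$ and the coins. It determines the circuit.

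We refine the circuit into \emph{nodes}. Input bits and gates are nodes. For a gate with inputs $f_1,\dots,f_m$ and each $i\le m$, we add a \emph{prefix node}. It holds $f_1\vee\dots\vee f_i$ for an OR gate, $f_1\wedge\dots\wedge f_i$ for an AND gate, and the list $(f_1,\dots,f_i)$ for a table gate. The output wires get prefix nodes in the same way as a table gate, and the last of these is called $O$.

There are at most $n^\omega$ prefix nodes, and each is a function of at most two earlier nodes. Each gate is a function of its last prefix node. Every node is a shallow function of the variables of its circuit.

Let $\dep(f)$ be the set of $j\in[c]$ on which the map $T\mapsto f(\cX^T)$ depends. Now let $v_S$ be any tuple of pairs (name, code word) with distinct names, indexed by $S\subseteq[c]$. We say that $v_S$ \emph{excites} $f$ if the analogous map, defined on subsets of $S$ by planting $v_j$ in $\cX^\emptyset$, depends on every $j\in S$. This property is determined by $\cB$ and $v_S$. If $\dep(f)=S$, then $V_S$ excites $f$.

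Give each tuple the weight $\nu(v_S)=\prod_{j\in S}Q(\bm x_j)$, where the $\bm x_j$ are its code words.

\begin{lemma}\label{lem:weight}
Fix $\eps>0$. With probability $1-o(1)$, for every node $f$ and all $R\subsetneq S\subseteq[c]$, the set
\[
\{v_{S\setminus R}:\ (V_R,v_{S\setminus R})\text{ excites }f\}
\]
has weight at most $n^\eps$.
\end{lemma}

\begin{proof}
Condition on $\bm W$, the coins, $V_R$, and the words of $\cX^\emptyset$ at the names $J_R$. For each other user $i$, draw two words from $Q$, and let a fair bit $z_i$ decide which one enters $\cX^\emptyset$. Given these pairs of words, $(f(\cX^T))_{T\subseteq R}$ is a shallow function of $z$. Let $N_z$ count its critical sets of size $b=|S\setminus R|$.

The rejected words are independent samples from $Q$, independent of $\cX^\emptyset$. If $b$ users with their rejected words extend $V_R$ to an exciting tuple, then they form a critical set. So the weight in question is at most
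\[
b!\,\E[N_z\mid\cX^\emptyset]\ \le\ b!\,\bigl(n^{\eps/2}+n^c\,\pr(N_z>n^{\eps/2}\mid\cX^\emptyset)\bigr).
\]
By Lemma~\ref{lem:crit} and Markov's inequality, the last probability exceeds $n^{-c}$ with probability at most $n^{c-M}$, for any fixed $M$. Take a union bound over $f$, $R$ and $S$.
\end{proof}

\subsection{The first node that depends on many colluders}

Suppose that the decoder succeeds with probability bounded away from zero along a sequence of values of $n$. We show that $\omega\ge\kappa$.

If $\dep(O)=\emptyset$, the output equals $O(\cX^\emptyset)$, and this user is a colluder with probability $c/n$. If $\omega<1$, the circuit reads no colluder's word with probability $1-o(1)$. So $\omega\ge1$.

Now fix $s$ with $1\le s<c$ and $\Delta(s)>0$. By concavity, $\Delta(k)>0$ for $1\le k\le s$. Take $\eps>0$ smaller than half of each of these values. For each $S$, the law of large numbers gives
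\[
\pr(V_S\mid\cB)\le\nu(V_S)\,n^{-\Delta(S)+\eps}
\]
with probability $1-o(1)$. By Lemma~\ref{lem:weight} with $R=\emptyset$, the event $\dep(O)=S$ therefore has probability $o(1)$ whenever $1\le|S|\le s$. Apart from an event of probability $o(1)$, success thus implies $|\dep(O)|>s$.

In that case, let $G$ be the first node with $|\dep(G)|>s$. An input bit depends on at most one colluder, so $G$ is a prefix node with two predecessors $f_1$ and $f_2$. The sets $A=\dep(f_1)$ and $B=\dep(f_2)$ satisfy $|A|,|B|\le s<|A\cup B|$. Passing to a subsequence, we can fix $A$, $B$ and an event of probability at least some constant $\eta>0$ on which these sets occur and the conclusion of Lemma~\ref{lem:weight} holds.

\paragraph{Entropy bounds}
A tilde denotes conditioning on this event, a change of measure as in~\cite{tw20}. The new law has density at most $1/\eta$ with respect to the old one. By the law of large numbers in $L^1$, the expectation of a sum of $\ell$ i.i.d.\ integrable terms therefore changes by only $o(\ell)$. The divergence between the two laws is at most $\ln(1/\eta)$.

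Put $\cG=(G,\cB)$. Applying these two facts to $-\ln\pr(V_E\mid\cB)$, and using~\eqref{eq:delta} and $\tilde H(G)\le\omega\ln n$, we get
\begin{equation}\label{eq:total}
\tilde H(V_E\mid\cG)\ \ge\ \tilde H(V_E\mid\cB)-\omega\ln n\ \ge\ \bigl(\Delta(E)+|E|Lh_0-\omega-o(1)\bigr)\ln n .
\end{equation}

The pair $\cG$ determines $f_1$ and $f_2$. So for $S\in\{A,B\}$ and $R\subsetneq S$, the tuple $V_{S\setminus R}$ lies in a set of weight at most $n^\eps$ that is determined by $(V_R,\cG)$. Gibbs' inequality gives
\begin{equation}\label{eq:parts}
\tilde H(V_S\mid V_R,\cG)\ \le\ \tilde\E[-\ln\nu(V_{S\setminus R})]+\eps\ln n\ =\ \bigl(|S\setminus R|Lh_0+\eps+o(1)\bigr)\ln n .
\end{equation}

Let $\cG'=(\cG,J_E)$. The chain rule gives
\begin{align*}
\tilde H(V_E\mid\cG)&\le\tilde H(V_A\mid\cG)+|B\setminus A|\ln n+\tilde H(\bm X_B\mid\bm X_A,\cG'),\\
\tilde H(V_E\mid\cG)&=\tilde H(V_A\mid\cG)+\tilde H(V_B\mid V_D,\cG)-\tilde I(V_A;V_B\mid V_D,\cG),
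\end{align*}
and the last mutual information is at least $\tilde I(\bm X_A;\bm X_B\mid\bm X_D,\cG')$. Combine these with \eqref{eq:delta}, \eqref{eq:total} and \eqref{eq:parts}. For large $n$ we obtain
\begin{align}
\omega+3\eps&\ge\Delta(A)+L\Bigl(H(X_B\mid X_A,W)-\tfrac1\ell\tilde H(\bm X_B\mid\bm X_A,\cG')\Bigr),\label{eq:m1}\\
\omega+3\eps&\ge\Delta(E)+\tfrac L\ell\,\tilde I(\bm X_A;\bm X_B\mid\bm X_D,\cG'),\label{eq:m2}
\end{align}
as well as \eqref{eq:m1} with $A$ and $B$ exchanged.

\paragraph{Reduction to one position}
Choose a position $i$ uniformly at random. Let $U$ consist of $i$, of $\cG'$, of the entries of $\bm X_E$ before position $i$, and of the entries of $\bm X_D$ outside position $i$. Note that $U$ determines $W_i$. By the chain rule, and because conditioning reduces entropy,
\begin{align*}
\tfrac1\ell\tilde H(\bm X_B\mid\bm X_A,\cG')&\le\tilde H(X_{B,i}\mid X_{A,i},U,W_i),\\
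\tfrac1\ell\tilde I(\bm X_A;\bm X_B\mid\bm X_D,\cG')&\ge\tilde I(X_{A,i};X_{B,i}\mid X_{D,i},U,W_i).
\end{align*}
The first inequality also holds with $A$ and $B$ exchanged.

The positions were originally i.i.d., so the new law of $(X_{E,i},W_i)$ has divergence at most $\ln(1/\eta)/\ell$ from the law of $(X_E,W)$. Apply the channel from $(X_{E,i},W_i)$ to $U$ to the pair $(X_E,W)$ instead. By Pinsker's inequality, the joint law moves by $o(1)$ in total variation.

The conditional entropy of a variable with a fixed finite range is uniformly continuous in total variation, whatever we condition on. Indeed, two laws at distance $\beta$ are mixtures with a common component of weight $1-\beta$, and mixing raises the average conditional entropy by between $0$ and $h(\beta)$. So all the entropies above change by $o(1)$.

Finally, partition the simplex of laws on $\{0,1\}^E$ into finitely many small convex cells. Replace $U$ by the cell that contains the conditional law of $X_E$ given $(U,W)$. This makes $U$ finite-valued and changes the entropies arbitrarily little.

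By \eqref{eq:m1} and \eqref{eq:m2}, we now have an $s$-merge of cost at most $\omega+4\eps$. Since $\eps$ can be arbitrarily small, $\omega\ge\kappa_s$. This proves Theorem~\ref{thm:main}(i). \qed

\section{Decoders}\label{sec:upper}

We prove Theorem~\ref{thm:main}(ii). Fix a small $\eps>0$. The constants in $O(\eps)$ depend only on $c$, and we ignore rounding, which affects only constant factors. ``With high probability'' means with probability $1-o(1)$.

Besides AND, OR and NOT, we use equality tests and affine maps over $\mathbb F_2$ on $O(\log n)$ bits, and table lookups on $\eps\log_2n$ bits. Each has an AND/OR/NOT circuit of constant depth and size $n^{O(\eps)}$. Hash functions are uniformly random affine maps, so their values are pairwise independent.

\subsection{Moving records}

A \emph{list} is an array of cells. Each cell is blank or holds a record of $O(\log n)$ bits, part of which is its \emph{key}. The next lemma is a lossy form of randomized routing~\cite{vb81}.

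\begin{lemma}\label{lem:route}
Let $M,N\le n^{O(1)}$, with $N$ a power of two. There is a random circuit of constant depth and size $(M+N)n^{O(\eps)}$ that turns a list of $M$ cells into a list of $N$ cells, each blank or a copy of an input record, and that has the following property. Suppose that the input contains at most $N_0$ different records, possibly repeated, and that one of them, $r$, shares its key with no different record. Then, except with probability $N_0/N+o(1)$, the record $r$ reaches a cell whose address depends only on its key and the coins.
\end{lemma}

\begin{proof}
Use addresses of $k$ digits in base $\beta$, where $\beta\approx n^\eps$ is a power of two and $k$ is minimal with $\beta^k\ge\max\{Mn^\eps,N\}$. Wire each input cell to an independent random address. Hash the key of each record to a target address. In stage $i=1,\dots,k$, every record changes the $i$th digit of its address to that of its target. Each cell has $\beta$ possible sources per stage. At the end, output cell $j$ collects the addresses whose first $\log_2N$ bits spell $j$.

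A cell that receives different records becomes blank. To implement this, encode each bit $x$ as $(x,1-x)$, encode a blank as all zeros, take the bitwise OR, and test for a pair $(1,1)$.

Follow one copy of $r$. At a given stage, it meets the content of a given input cell with a different key with probability at most $\beta^{-k}$. So it survives the stages except with probability $(k+1)M\beta^{-k}=o(1)$. Each different record has the same output cell as $r$ with probability $1/N$.
\end{proof}

\subsection{Choosing the merges}

For a merge $(A,B,U)$, put $\gamma=L\,I(X_E;U\mid W)$ and
\[
\Delta_U(S)=\Delta(S)-L\,I(X_S;U\mid W)=|S|(1-Lh_0)+L\,H(X_S\mid U,W).
\]
The function $\Delta_U$ is submodular, and
\begin{equation}\label{eq:costs}
T_A=\gamma+\Delta_U(A),\qquad T_B=\gamma+\Delta_U(B),\qquad T_{AB}=\gamma+\Delta_U(A)+\Delta_U(B)-\Delta_U(D).
\end{equation}
The bucket of the true tuple could be crowded by tuples that share several colluders with it. The next lemma lets us avoid this at no cost.

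\begin{lemma}\label{lem:clean}
For $1\le s<c$ there is an $s$-merge of cost at most $\kappa_s+\eps$ such that
\[
\Delta_U(S)\ge\min\{\Delta_U(D),\Delta_U(A)\}\qquad\text{whenever }D\subseteq S\subseteq A,
\]
and likewise with $B$ in place of $A$.
\end{lemma}

\begin{proof}
Among the $s$-merges of cost at most $\kappa_s+\eps$, take one with the smallest symmetric difference $A\triangle B$. Suppose that $S$ violates the inequality. Then $D\subsetneq S\subsetneq A$.

If $|S\cup B|>s$, replace $A$ by $S$. The intersection is still $D$, the value of $\gamma$ does not increase, and $\Delta_U(S)<\Delta_U(A)$. So no term in~\eqref{eq:costs} increases.

Otherwise replace $B$ by $B\cup S$. The union is still $E$, and the intersection becomes $S$. Submodularity gives
\[
\Delta_U(B\cup S)-\Delta_U(S)\le\Delta_U(B)-\Delta_U(D).
\]
Since $\Delta_U(S)<\Delta_U(D)$, this also gives $\Delta_U(B\cup S)\le\Delta_U(B)$. Again no term increases.

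In both cases the symmetric difference shrinks, a contradiction.
\end{proof}

\subsection{Growing tuples}

Assign each user to one of $c$ classes at random. We run $\lceil\ln n\rceil$ independent assignments in parallel. With high probability, one of them puts the colluders in different classes, and we analyze that one. An \emph{$S$-tuple} consists of one user from each class in $S$, with their code words. The \emph{true} $S$-tuple is the one made of colluders.

\paragraph{Typical tuples}
Split the positions into a constant number $m$ of equal blocks, with $c\ell/m\le\eps\log_2n$. An $S$-tuple is \emph{typical} if, for every $R\subseteq S$ and in every block, the sum of
\[
\ln\frac{\pr(x_{R,i}\mid w_i)}{\pr(x_{R,i}\mid p_i)}
\]
is within $(\eps/m)\ln n$ of $(\ell/m)I_{|R|}$. True tuples are typical with high probability.

A typical tuple satisfies $Q(\bm x_{S\setminus R})\le\pr(\bm x_{S\setminus R}\mid\bm x_R,\bm w)\,n^{-L(I_{|S|}-I_{|R|})+2\eps}$. Summing over the innocent words shows that the expected number of typical $S$-tuples that agree with the true one exactly on $R\subsetneq S$ is at most
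\begin{equation}\label{eq:count}
n^{\Delta(S)-\Delta(R)+2\eps}.
\end{equation}
By concavity, $\Delta(R)\ge\min\{0,\Delta(S)\}$. So with high probability there are at most $n^{\max\{\Delta(S),0\}+3\eps}$ typical $S$-tuples.

To \emph{compress} a list of $S$-tuples, delete the atypical ones and apply Lemma~\ref{lem:route}, with the whole tuple as the key. This leaves $n^{\max\{\Delta(S),0\}+4\eps}$ cells and keeps the true tuple with high probability.

\paragraph{The induction}
After round $s$ we hold, for every $S$ with $|S|\le s$, a list of $n^{\kappa+O(\eps)}$ cells that contains the true $S$-tuple with high probability. For $s=1$, the classes themselves are such lists.

For the next round it suffices to build such a list for one set of size greater than $s$. We can repeat the construction under all permutations of $[c]$, and pass to subsets by deleting entries.

If $\Delta(s)\le0$, compress the list for $[s]$ to $n^{4\eps}$ cells, and combine each cell with every user in class $s+1$. If $\Delta(s)>0$, take the merge $(A,B,U)$ of Lemma~\ref{lem:clean}, whose cost is at most $\kappa+\eps$. Compress the lists for $A$ and $B$ to $n^{\Delta(A)+4\eps}$ and $n^{\Delta(B)+4\eps}$ cells, and proceed as follows.

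\paragraph{Buckets}
For each block, draw $n^{(\gamma+\eps)/m}$ words $\bm u$ independently from $\prod_i\pr(u_i\mid w_i)$. An $A$-tuple \emph{matches} $\bm u$ if, for every $R\subseteq A$, the sum over the block of
\[
\ln\frac{\pr(x_{R,i}\mid u_i,w_i)}{\pr(x_{R,i}\mid p_i)}
\]
is within $(\eps/m)\ln n$ of $(\ell/m)\bigl(I_{|R|}+I(X_R;U\mid W)\bigr)$. The definition for $B$-tuples is the same. A \emph{bucket} is a choice of one drawn word in each block.

Consider a word drawn instead from $\prod_i\pr(u_i\mid x_{E,i},w_i)$, using the colluders' symbols. With high probability it matches both true tuples, and its likelihood ratio against the first law is at most $n^{(\gamma+\eps/2)/m}$. So, with high probability over $(\bm X_E,\bm W)$, each word that we actually draw matches both true tuples with probability at least $\frac12n^{-(\gamma+\eps/2)/m}$. Hence with high probability both true tuples match all the words of some bucket. Let $\bm u^*$ be the first such bucket. Given $\bm W$, it is independent of the innocent words.

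Put $\rho_A=L\,I(X_B;U\mid X_A,W)$. If a typical $A$-tuple matches a word $\bm u$ in some block, then Bayes' rule gives, in that block,
\[
\pr(\bm u\mid\bm x_A,\bm w)\ge n^{(\gamma-\rho_A-2\eps)/m}\,\pr(\bm u\mid\bm w).
\]
So the tuple matches at most $n^{(\rho_A+3\eps)/m}$ of the drawn words on average. Each tuple keeps the first $n^{(\rho_A+4\eps)/m}$ words that it matches in each block, which takes one lookup per block. It joins all the buckets made of these words, at most $n^{\rho_A+4\eps}$ in total. We treat $B$-tuples in the same way. With high probability both true tuples join $\bm u^*$.

\paragraph{Meeting in a bucket}
Put $r_A=\max\{0,\Delta_U(A)-\Delta_U(D)\}$, and define $r_B$ likewise. A \emph{rival} is an $A$-tuple, other than the true one, that agrees with the true one on $D$ and matches all the words of $\bm u^*$. The argument for~\eqref{eq:count}, with conditioning on $\bm u^*$, bounds the expected number of rivals by
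\[
\sum_{D\subseteq R\subsetneq A}n^{\Delta_U(A)-\Delta_U(R)+2\eps}\ \le\ 2^c\,n^{r_A+2\eps}.
\]
The last inequality is Lemma~\ref{lem:clean}. Let $g_A$ hash $A$-tuples to $n^{r_A+3\eps}$ values. With high probability, no rival has the same hash value as the true tuple. Define $g_B$ likewise.

For each listed $A$-tuple $a$, each bucket $\bm u$ that it joins, and each value $j$ in the range of $g_B$, create a record holding $a$ with the key $(a_D,\bm u,g_A(a),j)$. Symmetrically, create records holding $B$-tuples $b$ with the keys $(b_D,\bm u,i,g_B(b))$. By~\eqref{eq:costs}, the first of these lists has
\[
n^{\Delta(A)+\rho_A+r_B+O(\eps)}=n^{\max\{T_A,T_{AB}\}+O(\eps)}\le n^{\kappa+O(\eps)}
\]
cells, and the same final bound holds for the second.

With high probability, the two true tuples have records with a common key, and in each list no different record has that key. Pad both lists to the same length $M$. Apply Lemma~\ref{lem:route} to both, with the same coins and $N\approx Mn^\eps$. With high probability the two true records arrive at the same address. At every address where two tuples agree on $D$, write down their union. This is the required list of $E$-tuples.

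\paragraph{Accusation}
After round $c$, delete the atypical tuples. Since $L>c/I_c$, we have $\Delta(c)<0$, and so $\Delta(k)>\Delta(c)$ for all $k<c$ by concavity. The argument for~\eqref{eq:count} applies to all ordered $c$-tuples of distinct users, regardless of classes. The expected number of typical ones with exactly $k<c$ colluders is $O(n^{\Delta(c)-\Delta(k)+2\eps})$, which is $o(1)$ for small $\eps$.

So with high probability, under every assignment of classes, only the coalition can survive. Take the bitwise OR of the final list of each assignment, and output the first result that is not blank. The depth is constant and the size is $n^{\kappa+O(\eps)}$. Rescaling $\eps$ proves Theorem~\ref{thm:main}(ii). \qed

\section{Tuple capacities}\label{sec:tuple}

By Corollary~\ref{cor:est}, decoding is expensive when $I_t$ stays close to $tI_1$ for a long time. We now show that this happens for every attack.

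\subsection{Arbitrary attacks}

Write $I_t(p)=I(X_1,\dots,X_t;Y\mid P=p)$. Let $C^s=\sup_pI_1(p)$ be the fully informed simple capacity.

\begin{theorem}\label{thm:tuple}
There is an absolute constant $K$ with the following property. Let $\bm\theta$ satisfy the marking assumption, let $0<\delta\le1/2$, and let $1\le t\le c(\delta/\ln c)^K$.
\begin{enumerate}
\item[(i)] For $F=F^*$ we have $I_1\le I_t/t\le(1+\delta)I_1$.
\item[(ii)] For every $F$ we have $I_t/t\le(1+\delta)C^s$.
\end{enumerate}
\end{theorem}

The idea is that the output probability is, near each bias, essentially a polynomial of degree $O(\ln c)$. Its higher derivatives measure what tuples reveal, and they are controlled by its first derivative at nearby biases.

In this subsection all implied constants are absolute. Put $\Lambda=\ln c$ and $\tau=t/c$. We write $x\preceq y$ for $x\le(\Lambda/\delta)^{O(1)}y$. For large $K$, the hypothesis forces $c$ to be large and $\delta\ge1/c$. Let
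\[
m=\lceil8\Lambda\rceil,\qquad r=\frac1m\sqrt{\delta/\Lambda},\qquad\sigma=\sqrt{p(1-p)/c}.
\]
For $p\le1/2$, define the interval
\[
N(p)=\begin{cases}\bigl[\tfrac1{8c},\tfrac1{4c}\bigr]&\text{if }cp\le\delta/\Lambda,\\[2pt] [\,p-r\sigma,\ p+r\sigma\,]&\text{otherwise.}\end{cases}
\]
In the second case $r\sigma\le p/m$. A bar denotes the average over $N(p)$.

\begin{lemma}\label{lem:local}
Under the hypotheses of Theorem~\ref{thm:tuple}, with $K$ large enough, every $p\le1/2$ satisfies
\[
I_t(p)/t\ \le\ (1+O(\delta))\,I_1(p)+O(\delta)\,\overline{I_1}+O(c^{-3}).
\]
\end{lemma}

\begin{proof}
Let $a(p)=\pr(Y=1\mid P=p)$. By convexity in $t$ we have $I_t(p)/t\le I_c(p)/c\le h(a(p))/c$. So we may assume that $c^{-4}\le a(p)\le1-c^{-4}$.

\emph{Small biases.}
Suppose that $cp\le\delta/\Lambda$, and let $p'\in N(p)$. Since $\theta_0=0$, the output $1$ gives each colluder a posterior probability at least $1/c\ge4p'$ of holding a $1$. Hence
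\[
I_1(p')\ge a(p')\KL(1/c\,\|\,p')\ge a(p')/(3c).
\]
Comparing the binomial terms with $z\ge1$ gives $a(p)\le2(p/p')\,a(p')\le16(\delta/\Lambda)\,a(p')$. Since $h(a(p))\le5\Lambda\,a(p)$, we get $I_t(p)/t=O(\delta)I_1(p')$, as required.

From now on $cp>\delta/\Lambda$. Fix an output $y$, and let $\vartheta=\pr(Y=y\mid X_1,\dots,X_c)$. Let $b(p')$ be the mean of $\vartheta$ at bias $p'$, and write $b=b(p)\ge c^{-4}$. Let $\iota(p')=b(p')\KL(p'_y\|p')$, where
\[
p'_y=p'+\frac{p'(1-p')\,b'(p')}{c\,b(p')}
\]
is the posterior probability that $X_1=1$. Summing $\iota(p')$ over the two outputs gives $I_1(p')$.

\emph{Comparing nearby biases.}
Put $\chi_j=(X_j-p)/\sqrt{p(1-p)}$, and let $\E$ refer to the bias $p$. For $p'=p+\sigma u$ with $|u|\le r$, the likelihood ratio of the two biases is $\prod_j(1+u\chi_j/\sqrt c)$. Here $|u\chi_j|/\sqrt c\le1/m$. So the $m$th moment of this ratio is at most $(1+m^2r^2/c)^c\le e$. H\"older's inequality gives
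\begin{equation}\label{eq:holder}
b(p')\le e\,b^{1-1/m}\le e^2b .
\end{equation}

Let $Z=\sum_jX_j$. At bias $p'$, a Chernoff bound gives $\pr(Z>2cp'+8\Lambda)\le c^{-8}$. Therefore
\[
b(p')\,p'_y=\tfrac1c\,\E_{p'}[\vartheta Z]\le\tfrac1c(2cp'+8\Lambda)\,e^2b+c^{-8}\preceq pb .
\]
Together with \eqref{eq:holder} and $\KL(x\|x')\ge(x-x')^2/(2\max\{x,x'\})$, this yields
\begin{equation}\label{eq:fisher}
(\sigma b'(p'))^2/b\ \preceq\ c\,\iota(p')\qquad(p'\in N(p)).
\end{equation}

\emph{Bounding the Fourier coefficients.}
Expand $\vartheta$ in the orthonormal basis $\chi_S=\prod_{j\in S}\chi_j$. By symmetry, the coefficient of $\chi_S$ has the form $w_k/\binom ck^{1/2}$ with $k=|S|$. We have $w_0=b$ and $\sum_kw_k^2\le1$, and
\[
b(p+\sigma u)=\sum_kw_k\beta_ku^k,\qquad\beta_k^2=\binom ckc^{-k}\le1 .
\]
Let $q(u)$ be this series truncated at degree $m$. On $[-r,r]$, the truncation changes both the function and its derivative by at most $c^{-10}$.

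We use two facts about a polynomial $g$ of degree at most $m$ on $[-r,r]$. Markov's inequality says that $\max|g'|\le(m^2/r)\max|g|$. The Legendre expansion shows that $\max g^2$ is at most $(m+1)^2$ times the average of $g^2$.

Markov's inequality for $q$, with~\eqref{eq:holder}, gives $|w_1|\preceq b$. For $1\le k\le m$ we have $q^{(k)}(0)=k!\,\beta_kw_k$ and $(k!\,\beta_k)^2\ge1/2$. Apply the Legendre bound to $q'$, then Markov's inequality $k-1$ times, and use~\eqref{eq:fisher}. For some $\Gamma=(\Lambda/\delta)^{O(1)}$ we obtain
\begin{equation}\label{eq:coef}
w_1^2\le\Gamma b^2,\qquad w_k^2/b\le\Gamma^k\,(c\,\bar\iota+c^{-10})\quad(1\le k\le m).
\end{equation}
Choose $K$ so large that $\tau\Gamma^2\le\delta^4$.

\emph{Comparing with independent posteriors.}
Let $f=\E[\vartheta\mid X_1,\dots,X_t]/b$ be the posterior density of $t$ symbols with respect to their prior. The product of its marginals is $f_0=\prod_{j\le t}\bigl(1+w_1\chi_j/(b\sqrt c)\bigr)$. These two functions agree in degrees $0$ and $1$. Since $\binom tk/\binom ck\le\tau^k$, Parseval's identity and~\eqref{eq:coef} give
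\begin{equation}\label{eq:l2}
b\,\E(f-f_0)^2\le2\sum_{k\ge2}\tau^k\frac{w_k^2}b+2b\sum_{k\ge2}\Bigl(\frac{\tau w_1^2}{b^2}\Bigr)^k=O(\delta^4t\,\bar\iota+c^{-10}).
\end{equation}
Here the terms with $k>m$ in the first sum add up to at most $\tau^mc^4\le c^{-10}$.

Let $\Phi(x)=x\ln x-x+1$. From $\Phi''(x)=1/x$ we get $\Phi'(x)^2\le2\Phi(x)/\min\{x,1\}$. So $\sqrt\Phi$ is $(1/\delta)$-Lipschitz on $[\delta^2,\infty)$. On $[0,\delta^2]$, the function $\Phi$ decreases from $1$ to $1/(1+O(\delta))$. It follows that for all $x,x'\ge0$,
\[
\Phi(x)\le(1+O(\delta))\,\Phi(x')+O(\delta^{-3})(x-x')^2 .
\]
Now $b\,\E\Phi(f)$ is the contribution of $y$ to $I_t(p)$, while $b\,\E\Phi(f_0)=t\,\iota(p)$. By~\eqref{eq:l2}, that contribution is at most $(1+O(\delta))\,t\,\iota(p)+O(\delta t\,\bar\iota+c^{-7})$. Summing over $y$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tuple}]
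The inequality $I_1\le I_t/t$ follows from convexity. Exchanging the symbols $0$ and $1$ extends Lemma~\ref{lem:local} to $p>1/2$.

Pinsker's inequality gives $I_1(p)\ge2p(1-p)a'(p)^2/c^2$, and $\int_0^1a'=1$ by the marking assumption. As in~\cite{hm12}, the Cauchy--Schwarz inequality then gives
\[
C^s\ge\int I_1(p)\,dF^*(p)\ge\frac2{\pi^2c^2}.
\]
So the error $O(c^{-3})$ in the lemma is at most $O(\delta)$ times either quantity. This proves (ii), with $O(\delta)$ in place of $\delta$.

For (i), it remains to check that $\int\overline{I_1}\,dF^*=O\bigl(\int I_1(p)\,dF^*\bigr)$. The biases with $cp\le\delta/\Lambda$ have mass $O(c^{-1/2})$, and $[\frac1{8c},\frac1{4c}]$ has mass and density of orders $c^{-1/2}$ and $c^{1/2}$. For the other biases, $\sigma$ and the density of $F^*$ vary by bounded factors on $N(p)$, so the bound follows from Fubini's theorem.

Finally, replace $\delta$ by a small constant multiple of itself and enlarge $K$.
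\end{proof}

\begin{corollary}\label{cor:hard}
There is an absolute constant $K'$ with the following property. Let $\bm\theta$ satisfy the marking assumption, and let $0<\delta\le1/2$. Suppose either that $F=F^*$ and $L\le(1-\delta)/I_1$, or that $F$ is arbitrary and $L\le(1-\delta)/C^s$. Then
\[
\kappa\ge c\,(\delta/\ln c)^{K'}.
\]
\end{corollary}

\begin{proof}
Take $t=\lfloor c(\delta/\ln c)^K\rfloor$. If $t=0$, use $\kappa\ge1$. Otherwise Theorem~\ref{thm:tuple} gives $\Delta(t)\ge\delta^2t$. By Corollary~\ref{cor:est},
\[
\kappa\ge\max\{1,(\delta^2t-1)/2\}\ge\delta^2t/3. \qedhere
\]
\end{proof}

Since $\kappa\le c+1$, this determines $\kappa$ up to a polylogarithmic factor for fixed $\delta$. It also answers the question about tuple decoders in these two settings. A decoder that compares scores of $t$-tuples with thresholds, and combines the results in bounded depth and size $n^{t+o(1)}$, cannot save a fraction $\delta$ of the code length unless $t\ge c(\delta/\ln c)^{K'}$.

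\subsection{Group testing}

For the all-$1$ attack there is no logarithmic loss.

\begin{corollary}
Let $\theta_z=1$ for $z\ge1$ and $\theta_0=0$. Use the constant bias $1-2^{-1/c}$, and let $L=\lambda c$.
\begin{enumerate}
\item[(i)] If $\lambda=(1-\delta)/\ln^22$ with $0<\delta<1-\ln2$, then $\kappa=\Theta(1+\delta^2c)$, with absolute constants.
\item[(ii)] If $c$ is large and $\lambda>1/\ln2$ is close enough to $1/\ln2$, then $0.10c\le\kappa\le0.13c+1$.
\end{enumerate}
\end{corollary}

\begin{proof}
Put $x=2^{\tau-1}$ and $\psi(\tau)=\ln2-h(x)/(2x)$. Then $I_s=\psi(s/c)$, and so $\Delta(s)=c\,\varphi(s/c)$ with $\varphi(\tau)=\tau-\lambda\psi(\tau)$. We have
\[
\psi'(\tau)=-\frac{\ln2\cdot\ln(1-x)}{2x}.
\]
Thus $\psi(\tau)=\tau\ln^22+\Theta(\tau^2)$ on $[0,1]$. In (i) this gives $\varphi(\tau)=\delta\tau-\Theta(\tau^2)$, and Corollary~\ref{cor:est} applies.

For $\lambda=1/\ln2$, the maximum of $\varphi$ is attained where $-\ln(1-x)=2x$, that is, at $x\approx0.797$. It equals $0.129\ldots$, while $\varphi(0.43)$ and $\varphi(0.86)$ both exceed $0.104$. Corollary~\ref{cor:est} and continuity give (ii).
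\end{proof}

\section{Discussion}\label{sec:disc}

\paragraph{Simple versus joint decoding}
In bounded depth, the two capacities of a bias-based game are the endpoints of an explicit curve $\kappa(L)$. Exhaustive search is often wasteful: for group testing near the joint capacity, the exponent is about an eighth of $c$ or less. But for large coalitions, no attack obeying the marking assumption lets a small bounded-depth decoder gain a fixed fraction over simple decoding with arcsine or optimized biases.

\paragraph{Other models of computation}
Our lower bounds do not cover arbitrary algorithms. The model excludes unbounded depth, and it has no gates for exact sums or parities over all users. In particular it does not capture message passing or fast matrix multiplication. The latter beats bucketing for finding a weakly correlated pair~\cite{val15}, so $\kappa$ should not be read as the optimal exponent of general algorithms. We expect that Corollary~\ref{cor:hard} survives in stronger models, but we have not proved this.

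\paragraph{Further generalizations}
Theorem~\ref{thm:main} assumes a fixed $c$, and its matching decoder is informed. The lower bound also applies to decoders that do not know the attack, but their exact exponent remains open. So does the case where $c$ grows with $n$, and the best power of $\ln c$ in Theorem~\ref{thm:tuple}.

\end{document}
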